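# PARTIAL REGULARITY FOR THE BASIC PROBLEM IN THE STOCHASTIC CALCULUS OF VARIATIONS, AND ITS CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We minimize $E\big[\int L(t,X_t,v_t)\,dt+g(X_T)\big]$ over processes $dX=v\,dt+\sqrt2\,dW$ in $R^n$. The Lagrangian is continuous, convex in $v$, bounded above at $v=0$, and satisfies $L\ge c|v|^p-C$ with $p>1$. The terminal cost is lower semicontinuous and bounded below, and the value function is assumed locally bounded before time $T$.

We prove that the partial regularity theorem of Tonelli and Clarke–Vinter holds for this problem when $p\ge 2-2/n$. The value function has a locally Hölder continuous gradient on an open set of full measure, and every optimal velocity is almost surely locally bounded on an open set of times of full measure. If $L$ is smooth and $L_{vv}>0$, the stochastic Euler–Lagrange equation holds on that set.

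The exponent is sharp. For $n\ge3$ and $1<p<2-2/n$ we construct smooth data, with $L_{vv}>0$, for which both full measure assertions are false.

**1. Introduction.** A convex and superlinear Lagrangian has minimizers, but they need not be Lipschitz or satisfy the integrated Euler–Lagrange equation [3]. Tonelli [18] showed, for one unknown function and smooth data with $L_{vv}>0$, that the failure is confined to a closed null set of times. Clarke and Vinter [7] proved this in every dimension, for locally Lipschitz Lagrangians of arbitrary superlinear growth. Any closed null set can occur [9].

We ask the same question for an arc driven by noise. A *process from* $(s,y)\in[0,T)\times R^n$ consists of a filtered probability space, an $n$-dimensional Brownian motion $W$, a progressively measurable $v$ with $E\int_s^T|v|\,dt<\infty$, and the trajectory

$$X_t=y+\int_s^t v_r\,dr+\sqrt2\,(W_t-W_s).$$

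Problem (P) is to minimize

$$J=E\Big[\int_s^T L(t,X_t,v_t)\,dt+g(X_T)\Big].$$

The infimum is denoted by $u(s,y)$. Formally, $u$ solves

$$u_t+\Delta u=H(t,x,Du),\qquad H(t,x,\xi)=\sup_v\{-\xi\cdot v-L(t,x,v)\}. \tag{1.1}$$

Existence theory for (P) again rests on convexity and coercivity [14, 16]. Regularity theory requires more. If $L\ge c|v|^2-C$, then $H$ grows at most quadratically and the classical parabolic estimates apply [15]. That assumption excludes the basic problem itself, however, because a process with $E\int|v|^2dt<\infty$ cannot be steered to a prescribed endpoint.

For subquadratic Lagrangians, the known Hölder and Lipschitz estimates use matching upper and lower bounds on $H$, or control its dependence on $x$ for large $\xi$; see [2, 5, 6, 11]. Differentiability results such as [10] start from semiconvexity of the value function. Existence theory supplies none of this information.

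Our first purpose is to find what remains true without it. The value function is always regular on a dense open set. If $L\ge c|v|^p-C$ with $p>1$ and

$$p\ge 2-\frac2n,$$

this set has full measure, and the conclusions of Tonelli's theorem hold along almost every path of every optimal process. For $n=1$ any superlinear growth suffices. Only continuity of $L$ is needed, although without noise a continuous Lagrangian can have a nowhere locally Lipschitz minimizer [13].

Our second purpose is to show that the exponent cannot be lowered, even for smooth data. So the theorem of Clarke and Vinter, which holds for all dimensions and all rates of coercivity, acquires a critical exponent when noise is added.

A word on methods. The local regularity criterion (Lemma 2.3) is a small perturbation theorem of the kind due to Savin [17] and, for parabolic equations, Wang [19]. Armstrong, Silvestre and Smart [1] used such a criterion to obtain partial regularity. The main work here is to verify the criterion almost everywhere. We show that a narrow well in the graph of $u$ must continue as a long thin valley, and then estimate how many such valleys there can be. The counterexample makes high speed cheap near selected curves, an idea used for deterministic problems in [3, 8, 9].

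We impose the following conditions.

- (H1) $L$ is continuous on $[0,T]\times R^n\times R^n$, convex in $v$, and $L(t,x,0)\le\Lambda$.
- (H2) $L(t,x,v)\ge\theta(|v|)-\Lambda$, where $\theta:[0,\infty)\to[0,\infty)$ is convex, $\theta(0)=0$, and $\theta(r)/r\to\infty$.
- (H3) $g:R^n\to R\cup\{+\infty\}$ is lower semicontinuous and bounded below, and $u$ is locally bounded on $[0,T)\times R^n$.

The last requirement in (H3) is automatic if $g$ is bounded.

## 2. The regularity theorem.

2.1. *Statement of the result.* For $z=(t,x)$ put $\|z\|=\max\{|t|^{1/2},|x|\}$. Let $N_r(z)$ be the open ball in this metric, and let $Q_r(z)=(t-r^2,t]\times B_r(x)$. Define $\Omega$ to be the set of $z\in(0,T)\times R^n$ at which

$$\liminf_{r\downarrow0}\ r^{-1}\operatorname*{osc}_{N_r(z)}u<\infty. \tag{2.1}$$

For an integer $d\ge0$, condition $(G_d)$ is empty if $d\le1$, and otherwise reads

$$\limsup_{r\to\infty}\frac{\theta(r)}{r\sqrt{\log r}}>0\quad(d=2),\qquad\qquad \limsup_{r\to\infty}\frac{\theta(r)}{r^{2-2/d}}>0\quad(d\ge3).$$

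By *the autonomous case* we mean that $L$ is independent of $t$ and $g$ is $C^2$, bounded together with its first two derivatives.

**THEOREM 2.1.** *Assume* (H1)–(H3). *An optimal process exists from every initial point. Moreover:*

(i) *$\Omega$ is open and dense. In $\Omega$, both $u$ and $Du$ are locally Hölder continuous, and* (1.1) *holds in the sense of distributions.*

(ii) *If $(G_n)$ holds, then $\Omega$ has full measure. In the autonomous case $(G_{n-1})$ suffices.*

(iii) *Under either hypothesis of* (ii), *every optimal process from $(s,y)$ has the following properties almost surely. The open set $\mathcal I=\{t\in(s,T):(t,X_t)\in\Omega\}$ has full measure, $v$ is locally essentially bounded on $\mathcal I$, and*

$$-Du(t,X_t)\in\partial_vL(t,X_t,v_t)\quad\text{for a.e. }t\in\mathcal I. \tag{2.2}$$

(iv) *If in addition $L$ is $C^\infty$ and $L_{vv}>0$, then $u\in C^\infty(\Omega)$. On $\mathcal I$ the velocity agrees a.e. with a smooth function of $(t,X_t)$, and this version satisfies*

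$$d\,L_v(t,X_t,v_t)=L_x(t,X_t,v_t)\,dt-\sqrt2\,D^2u(t,X_t)\,dW_t. \tag{2.3}$$

Equation (2.3) is the stochastic Euler–Lagrange equation of Bismut [4].

**COROLLARY 1.** *Assume* (H1), (H3) *and $L\ge c|v|^p-C$, where $c>0$, $p>1$ and $p\ge2-2/n$. Then $\Omega$ has full measure and the conclusions of* (iii) *hold.*

**COROLLARY 2.** *The same is true for the problem with fixed endpoint $X_T=B$, provided that $L$ is as in Corollary 1 and $L\le C(1+|v|^q)$ for some $q<2$.*

For Corollary 2, take $g(B)=0$ and $g=+\infty$ elsewhere. The Brownian bridge has $E|v_t|^q=O((T-t)^{-q/2})$, which gives (H3).

2.2. *Reduction to two differential inequalities.* Write $\theta^*(\sigma)=\sup_{r\ge0}\{r\sigma-\theta(r)\}$. The function $H$ is continuous, and $-\Lambda\le H\le\theta^*(|\xi|)+\Lambda$. Let $\{\xi_i\}$ be dense in $R^n$, and put

$$a_{ik}(z)=\sup_{z'}\{H(z',\xi_i)-k|z-z'|\},\qquad L_k=\max\Big\{\theta(|v|)-\Lambda,\ \max_{i\le k}\big(-\xi_i\cdot v-a_{ik}\big)\Big\}.$$

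Then $L_k\uparrow L$. The corresponding Hamiltonians $H_k$ obey the same bounds as $H$, are $k$-Lipschitz in $z$, and decrease to $H$ locally uniformly. Choose bounded Lipschitz functions $g_k\uparrow g$, with $g_k=g$ in the autonomous case.

Equation (1.1) with data $H_k,g_k$ has a bounded classical solution $u_k$ with $|Du_k|\le\operatorname{Lip}g_k+kT$. To see this, truncate $H_k$ for large $|\xi|$, solve the resulting equation, and compare the solution with its spatial translates; the truncation turns out to be inactive.

By Itô's formula, $u_k$ is the value function for $L_k,g_k$, and it is attained by a bounded Borel feedback. Also, for every process and all stopping times $\sigma\le\tau\le T$,

$$E\,u_k(\sigma,X_\sigma)\le E\Big[\int_\sigma^\tau L_k\,dt+u_k(\tau,X_\tau)\Big]. \tag{2.4}$$

We recall the usual compactness argument. Optimal processes for $L_k,g_k$ from $(s,y)$ have $E\int\theta(|v|)\,dt$ bounded. Hence the laws of the pairs $(W-W_s,\int_s^{\cdot}v\,dt)$ are tight. In a limit, the first component is a Brownian motion for the filtration generated by the pair.

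By Tonelli's semicontinuity theorem, the pathwise cost for $L_i,g_i$ is lower semicontinuous under uniform convergence; it is taken to be infinite when the second component is not absolutely continuous. So the limit is a process whose cost for $L_i,g_i$ is at most $\lim_k u_k(s,y)$. Letting $i\to\infty$, we conclude that this process is optimal for (P) and that $u_k\uparrow u$. In particular, (2.4) holds for $u$ and $L$.

Now put $w(t,x)=-u(T-t,x)$. This function is locally bounded and upper semicontinuous. Say that a smooth $\varphi$ *touches $w$ from above at $z$* if $w-\varphi$ has a maximum at $z$ relative to some $Q_r(z)$. For a constant $A\ge\max\{1,\Lambda\}$ and $F=\theta^*+A$, we have

$$w_t-\Delta w\ge-A\quad\text{in distributions}, \tag{2.5}$$

$$\varphi_t-\Delta\varphi\le F(|D\varphi|)\quad\text{wherever $\varphi$ touches $w$ from above}. \tag{2.6}$$

Indeed, both hold for the functions $w_k$ formed from $u_k$, and both pass to decreasing limits.

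In the autonomous case, comparison gives $|u_k-g|\le C(T-t)$ with $C$ independent of $k$. Comparing $u_k$ with its time translates, and enlarging $A$, we obtain

$$|w(t,x)-w(t',x)|\le A|t-t'|. \tag{2.7}$$

In §§2.3 and 2.4 we use only these properties of $w$.

2.3. *Local estimates.* Let $\Gamma$ be the fundamental solution of $\partial_t-\Delta$. For a measure $\mu\ge0$, a point $z_0$ and $R>0$, set

$$U=\Gamma*\mu,\qquad I(z_0)=\int\|z_0-\zeta\|^{-n-1}d\mu(\zeta),\qquad U_R(z)=\int_{N_{2R}(z_0)}\Gamma(z-\zeta)\,d\mu(\zeta).$$

The kernel $\Gamma$ is smooth off the origin and parabolically homogeneous of degree $-n$. Hence, if $U(z_0)$ is finite,

$$|U(z)-U(z_0)-U_R(z)|\le CR\,I(z_0)\quad\text{for }\|z-z_0\|\le R. \tag{2.8}$$

LEMMA 2.1. *Let $b,\varepsilon>0$ and a bounded set be given. If $Z$ is a compact subset of sufficiently small measure, there is a smooth $h$ with $0\le h\le\varepsilon$ and $|h(z)-h(z')|\le\varepsilon\|z-z'\|$, such that $h_t-\Delta h\ge0$ everywhere and $h_t-\Delta h=b$ on $Z$.*

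PROOF. Take $h=\Gamma*f$, where $f$ is smooth, $0\le f\le b$, $f=b$ on $Z$, and $f$ is supported in a small neighbourhood of $Z$. Both $\Gamma$ and $\|\cdot\|^{-n-1}$ are locally integrable, so $U$ and $I$ are uniformly small. Apply (2.8) at $z$ and at $z'$, using $U_R\ge0$. $\square$

LEMMA 2.2. *There is $\delta=\delta(n)>0$ with the following property. Let $V$ be upper semicontinuous on $\overline{Q_\rho(z)}$, and let $\gamma>0$. Suppose $\varphi_t-\Delta\varphi\le\gamma/\rho^2$ wherever $\varphi$ touches $V$ from above with $|D\varphi|\le5\gamma/\rho$. If*

$$V\le a+2\gamma\ \text{ on }\overline{Q_\rho(z)},\qquad |\{V>a\}\cap Q_\rho(z)|\le\delta\rho^{n+2},$$

*then $V(z)\le a+\gamma$.*

PROOF. Rescale so that $z=0$, $a=0$ and $\rho=\gamma=1$. Apply Lemma 2.1 to $Z=\{V\ge1/2\}$, with $b=4n+4$ and $\varepsilon=1/2$. Put $\varphi=2(|x|^2-t)+h$.

If $V(0)>1$, the maximum of $V-\varphi$ exceeds $1/2$. It is therefore attained in $Z$, off the parabolic boundary. At that point $|D\varphi|\le5$ and $\varphi_t-\Delta\varphi=2$, a contradiction. $\square$

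LEMMA 2.3. *For each $M\ge1$ there is $r_0=r_0(n,F,M)>0$ with the following property. If $r\le r_0$ and $\operatorname{osc}_{Q_r(z_0)}w\le Mr$, then $Dw(z)$ exists at every $z\in Q_{r/2}(z_0)$, $|Dw(z)|\le CM$, and*

$$|w(z')-w(z)-Dw(z)\cdot(x'-x)|\le CMr^{-1/2}\|z'-z\|^{3/2}\quad\text{for }z'\in Q_{r/2}(z).$$

*Consequently $w$ is locally Lipschitz for $\|\cdot\|$, and $Dw$ is locally Hölder continuous, in the interior of $Q_{r/2}(z_0)$.*

PROOF. We claim that there are $\lambda,\eta\in(0,1)$, depending only on $n$, for which the following holds. Let $V$ be upper semicontinuous in $Q_1=Q_1(0)$, with $|V|\le1$ and $V_t-\Delta V\ge-\eta$. Suppose $\varphi_t-\Delta\varphi\le\eta$ wherever $\varphi$ touches $V$ from above with $|D\varphi|\le1/\eta$. Then $|V-l|\le\lambda^{3/2}$ in $Q_\lambda$ for an affine function $l(x)$ with $|Dl|\le C$.

Consider a sequence $V_k$ of such functions with $\eta_k\to0$. The measures $(\partial_t-\Delta)V_k+\eta_k$ are nonnegative and locally bounded, so a subsequence of $V_k$ converges in $L^1(Q_1)$ to a supercaloric function $V_\infty$. The upper limit

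$$V^*(z)=\limsup_{k\to\infty,\ z'\to z}V_k(z')$$

is a viscosity subsolution of the heat equation, and hence a distributional one. Also $V^*\ge V_\infty$ a.e.

Suppose $V^*(z)>V_\infty(z)$ at a Lebesgue point of $V_\infty$. Let $a$ be the mean of these two numbers, and let $\gamma=\frac23(V^*(z)-a)$. Fix a small $\rho$. For large $k$, Lemma 2.2 applies to $V_k$ in $Q_\rho(z')$ for all $z'$ close to $z$. This gives $V^*(z)\le a+\gamma<V^*(z)$, which is impossible.

Thus $V_\infty=V^*$ a.e., and $V_\infty$ is caloric. Using its smooth representative, the same argument gives $V^*\le V_\infty$ at every point of $Q_1$, including the top.

For a lower bound, let $\chi$ be a cutoff equal to $1$ near the origin and with small support. Then $(\partial_t-\Delta)(\chi\Gamma)=\delta_0-k_0$, where $k_0$ is smooth and supported in $\{t\ge0\}$. Hence $V_k\ge k_0*V_k-C\eta_k$ a.e. in $Q_{1/2}$, and everywhere there by upper semicontinuity. The right side tends uniformly to $k_0*V_\infty=V_\infty$.

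So $V_k\to V_\infty$ uniformly in $Q_{1/2}$. Choose $\lambda$ so that every caloric function bounded by $1$ is within $\lambda^{3/2}/2$ of its affine part in $Q_\lambda$. The claim follows by contradiction.

Now put $r_i=\lambda^ir/2$ and $m_i=2M\lambda^{i/2}$. We construct affine functions $l_i$ with $|w-l_i|\le m_ir_i$ in $Q_{r_i}(z)$ and $|Dl_{i+1}-Dl_i|\le Cm_i$, starting from a constant $l_0$. To pass from $i$ to $i+1$, apply the claim to $(w-l_i)/(m_ir_i)$, rescaled to $Q_1$. Its hypotheses hold if

$$\frac{r_i}{m_i}\,F(C'M+2M/\eta)\le\eta,$$

where $C'M$ bounds all the $|Dl_i|$. Since $r_i/m_i\le r/(4M)$, this is true for small $r_0$. The $l_i$ converge to the required expansion. $\square$

LEMMA 2.4. *Let $O$ be open with compact closure in $(0,T)\times R^n$, and let $\varepsilon>0$. There are a compact $E\subset O$ with $|O\setminus E|<\varepsilon$, a measure $\mu\ge0$ of mass less than $\varepsilon$, and constants $M\ge1$, $R_0>0$, such that for $z_0\in E$ and $R\le R_0$,*

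$$|w(z)-w(z_0)-U_R(z)|\le MR\quad\text{for a.e. }z\in N_R(z_0). \tag{2.9}$$

*In particular, $w\ge w(z_0)-MR$ throughout $N_R(z_0)$.*

PROOF. By (2.5), $w_t-\Delta w+A$ is a finite nonnegative measure on $O$. Split it into a part with bounded density, a part carried by a compact null set $Z$, and a part $\mu$ of mass less than $\varepsilon$. Then $w=U+h$ a.e., where $h_t-\Delta h$ is bounded in $O\setminus Z$. Thus $h$ is locally Lipschitz there for $\|\cdot\|$.

The function $I$ is finite a.e. Choose $E\subset O\setminus Z$ so that $I$ is bounded on $E$ and $w=U+h$ at each of its points. Now (2.8) gives (2.9). The last assertion follows from $U_R\ge0$ and upper semicontinuity. $\square$

2.4. *The regular set has full measure.* Put $d=n$ in general and $d=n-1$ in the autonomous case, and assume $(G_d)$. Fix $O$, and let $m=1+\operatorname{osc}_Ow$. Take $\varepsilon,E,\mu,M$ as in Lemma 2.4. In this subsection, constants $C$ do not depend on $\varepsilon$, $M$ or $\rho$.

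*Step 1. Choice of scales.* Let $r\to\infty$ along a sequence realizing $(G_d)$, and put $\rho=1/(10r)$. By convexity, $\theta^*(\sigma)\le r\sigma$ whenever $0\le\sigma\le\theta(r)/r$. It follows that

$$\rho^2F(5\gamma'/\rho)\le\gamma'\quad\text{whenever}\quad 2A\rho^2\le\gamma'\le\frac{\theta(r)}{50r^2}. \tag{2.10}$$

For such $\gamma'$, Lemma 2.2 applies to $w$.

Choose $\gamma\le\theta(r)/(50r^2)$ as follows, with $c>0$ small and fixed:

$$\gamma=c\rho^{2/d}\ \ (d\ge3),\qquad \gamma=c\rho\sqrt{\log(1/\rho)}\ \ (d=2),\qquad \gamma=\min\Big\{\frac{\theta(r)}{50r^2},\sqrt\rho\Big\}\ \ (d\le1).$$

Put $q=n+2$. In every case $\gamma\to0$, $\gamma/\rho\to\infty$, and $\gamma^q\le\rho$ for small $\rho$.

Let $N_1=2^{q+5}$, and let $N_0$ be the least power of $2$ exceeding $16m/\gamma$. For powers $N$ of $2$ in $[N_1,N_0]$, define

$$R=4N\rho,\qquad \beta_N=\min\{32M\rho N^q,\ N\gamma/16\}.$$

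Put $A'=F(1)+A$. For small $\rho$ and all these $N$, we have

$$\beta_{N_0}>m,\qquad R\le R_0,\qquad 2A'R+A\rho\le1,\qquad MR\le\beta_N/8. \tag{2.11}$$

*Step 2. An exceptional set.* For $z_0=(t_0,x_0)$ and an integer $k\ge1$, let

$$P_k=[t_0-k\rho^2,t_0]\times\overline{B_{k\rho}(x_0)},$$

and let $S_k$ be its parabolic boundary. In the autonomous case, take instead $P_k=\{t_0\}\times\overline{B_{k\rho}(x_0)}$ and $S_k=\{t_0\}\times\partial B_{k\rho}(x_0)$. For $N\le k<2N$, put

$$\Phi_k(z_0)=\int_{N_{2R}(z_0)}\big(\rho+\operatorname{dist}(\zeta,S_k)\big)^{-n}d\mu(\zeta),$$

where distance refers to $\|\cdot\|$.

The mean of $\Gamma(\cdot-\zeta)$ over $Q_\rho(z)$ is at most $C(\rho+\|z-\zeta\|)^{-n}$. So there is $c_0=c_0(n)>0$ such that $\Phi_k(z_0)\le c_0\beta_N$ implies

$$|\{U_R>\beta_N/4\}\cap Q_\rho(z)|\le\delta\rho^{n+2}\quad\text{for every }z\in S_k. \tag{2.12}$$

Call $k$ *good* for $z_0$ if $\Phi_k(z_0)\le c_0\beta_N$.

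For $\rho\le s\le4R$, the $s$-neighbourhood of $S_k$ has measure at most $CR^ns^2$. In the autonomous case it has measure at most $CR^{n-1}s^3$. By Fubini's theorem, summing over dyadic $s$ in this range,

$$\int\Phi_k(z_0)\,dz_0\le C\varepsilon\sum_sR^ds^{2-d}\le C\varepsilon\rho^2b_N,$$

where $b_N=N^d$ for $d\ge3$, $b_N=N^2\log N$ for $d=2$, and $b_N=N^2$ for $d\le1$.

Let $Y_\rho$ be the set of $z_0$ such that, for some $N$, fewer than half of the integers in $[N,2N)$ are good. Chebyshev's inequality gives

$$|Y_\rho|\le C\varepsilon\rho^2\sum_N\frac{b_N}{\beta_N}\le C\varepsilon\Big(\rho\sum_N\frac{b_N}{N^q}+\frac{\rho^2b_{N_0}}{N_0\gamma}\Big)\le C\varepsilon. \tag{2.13}$$

The last inequality is where $(G_d)$ is used: $N_0$ is comparable to $1/\gamma$, and $\gamma$ was chosen so that $\rho^2b_{N_0}$ stays bounded.

*Step 3. Growth across good shells.* Let $z_0\in E\setminus Y_\rho$, and put

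$$e_k=\max_{P_k}\big(w+A'|x-x_0|^2\big)-w(z_0).$$

These numbers are nondecreasing, and $e_k\le m$ for $k\le N_0$.

The maximum is attained at a point $z_k\in S_k$. Otherwise $-A'|x-x_0|^2$ would touch $w$ from above, and (2.6) would give $2nA'\le F(1)$. In the autonomous case, (2.7) shows that $-A'|x-x_0|^2+A(t_0-t)$ would touch from above, giving $2nA'-A\le F(1)$. Both are false.

Suppose $N<N_0$ and $e_N\ge\beta_N$. Put $\gamma'=\min\{\gamma,\beta_N/4\}$. Then $\gamma'\ge4\rho$, and (2.10) applies. We claim that

$$e_{k+1}-e_k\ge\gamma'/4\quad\text{for every good }k\in[N,2N). \tag{2.14}$$

If not, then on $\overline{Q_\rho(z_k)}$ we have

$$w\le w(z_k)+\gamma'/4+2A'R\rho+A\rho^2\le w(z_k)+\gamma'/2.$$

(The term $A\rho^2$ is needed only in the autonomous case.) Set $a=w(z_k)-3\gamma'/2$, so that $w\le a+2\gamma'$ there. By (2.11),

$$a\ge w(z_0)+\beta_N-A'R^2-\tfrac38\beta_N\ge w(z_0)+\beta_N/2.$$

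By (2.9), $w>a$ implies $U_R>\beta_N/4$ at almost every point of $Q_\rho(z_k)$. So (2.12) and Lemma 2.2 yield $w(z_k)\le a+\gamma'<w(z_k)$. This contradiction proves (2.14).

There are at least $N/2$ good indices, and $N\ge2^{q+5}$. Therefore

$$e_{2N}\ge\frac N8\min\{\gamma,\beta_N/4\}\ge\beta_{2N}.$$

If $e_{N_1}\ge\beta_{N_1}$, induction gives $e_{N_0}\ge\beta_{N_0}>m$, which is impossible. Hence $e_{N_1}<32MN_1^q\rho$.

*Step 4.* Combining this with the lower bound in Lemma 2.4, we get $\operatorname{osc}_{Q_\rho(z_0)}w\le CM\rho$ for all $z_0\in E\setminus Y_\rho$. Fix $\rho$ so small that Lemma 2.3 applies. Then $w$ satisfies (2.1) throughout the interior of $Q_{\rho/2}(z_0)$.

So $z_0$ is not a point of density, for the balls $N_r$, of the set where (2.1) fails for $w$. By the Lebesgue density theorem and (2.13), that set meets $O$ in measure at most $C\varepsilon$. Since $\varepsilon$ and $O$ are arbitrary, assertion (ii) is proved.

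2.5. *End of the proof.* Suppose $w$ satisfies (2.1) at $z=(t,x)$. Apply Lemma 2.3 in $Q_r(t+r^2/8,x)\subset N_r(z)$ for a suitable small $r$. This shows that $\Omega$ is open, and gives the asserted continuity of $u$ and $Du$.

By Dini's theorem, $u_k\to u$ locally uniformly in $\Omega$. Lemma 2.3 then applies uniformly to the $w_k$ on small cylinders, so $Du_k\to Du$ locally uniformly. Equation (1.1) follows.

To prove density, take any cylinder $Q$ with closure in $(0,T)\times R^n$. Choose a smooth $\psi\ge0$ that vanishes at a point of $Q$ and exceeds $\operatorname{osc}_{\overline Q}w+2$ on its parabolic boundary. Let $M_1-1$ be a Lipschitz constant of $\psi$ on $\overline Q$ for $\|\cdot\|$. The set

$$Z=\{z\in\overline Q:\ w(z')\le w(z)+M_1\|z'-z\|\ \text{ for all }z'\in\overline Q\}$$

is compact, by upper semicontinuity.

Suppose $|Z|=0$. Take $h$ from Lemma 2.1, with $\varepsilon=1$ and $b>F(M_1)+\sup_Q|\psi_t-\Delta\psi|$. The maximum of $w-\psi-h$ is attained in $Z$, off the parabolic boundary, contrary to (2.6). Thus $|Z|>0$. By the lower bound in Lemma 2.4, $w$ satisfies (2.1) at almost every point of $Z$. This proves (i).

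For (iii), let $Z$ now be any compact null set. Lemma 2.1, with time reversed, and Itô's formula give

$$E\int 1_Z(t,X_t)\,dt\le\varepsilon+\varepsilon E\int|v|\,dt$$

for every $\varepsilon>0$. Hence $\mathcal I$ has full measure almost surely.

For an optimal process, (2.4) for $u$ and $L$ is an equality, as one sees by also applying it on $[s,\sigma]$ and $[\tau,T]$. Let $\sigma$ be a rational time, and let $\tau$ be the first subsequent exit of $(t,X_t)$ from a given open set compactly contained in $\Omega$. Itô's formula applies to $u$ by mollification, since $Du$ and $u_t+\Delta u$ are continuous. It gives

$$E\int_\sigma^\tau\big[H(t,X,Du)+Du\cdot v+L(t,X,v)\big]dt=0.$$

The integrand is nonnegative, and countably many such intervals cover $\mathcal I$. This proves (2.2). In turn, (2.2) implies $\theta(|v|)\le|Du||v|+2\Lambda$, so $v$ is locally essentially bounded on $\mathcal I$.

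In (iv), $H$ is smooth, and Schauder estimates give $u\in C^\infty(\Omega)$. Now (2.2) reads $L_v=-Du$, or $v=-H_\xi(t,X,Du)$. Differentiate (1.1) in $x$, apply Itô's formula to $Du$, and use $H_x=-L_x$. The result is (2.3). $\square$

## 3. Failure below the critical exponent.

3.1. *Statement of the result.*

**THEOREM 3.1.** *Let $n\ge3$, $1<p<2-2/n$ and $T=1$. There are a $C^\infty$ Lagrangian with $L_{vv}>0$ and*

$$c|v|^p-C\le L(t,x,v)\le|v|^2/4\qquad(c>0),$$

*a bounded smooth $g$, and a compact set $K\subset R^n$ of positive measure, such that:*

(a) *No point of $(0,1/2)\times K$ belongs to $\Omega$.*

(b) *For some optimal process, with positive probability, the times near which $v$ is essentially unbounded form a set of positive measure.*

We shall give $u$ narrow wells that accumulate at every point of $K$. From each well, a thin moving tube in which high speed is cheap leads to the rim of a larger well. A toll is charged for descending that rim. The toll ensures that no process can gain by using infinitely many tubes.

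Choose $\eta\in(0,1/2)$ with $(p-1)(n+\eta)<n-2$. For $j\ge j_0$, set

$$r_j=2^{-j^2},\qquad \rho_j=r_j^{(n+\eta)/(n-2)},\qquad \ell_j=j^3,\qquad \delta_j=\kappa^{j-j_0}.$$

The constants $\kappa\in(0,1/2]$ and $C_*\ge1$ will be fixed in Lemma 3.2, and $j_0$ is then taken large. The other constants in §§3.2 and 3.3 do not depend on these three. Note that $r_j/r_{j+1}$, $\ell_j$ and $1/\delta_j$ are all at most $r_j^{-o(1)}$.

3.2. *Construction of the Hamiltonians.* Start with one closed cube of side $r_{j_0}$. Given a cube $Q$ of generation $j$, with centre $x_Q$, divide it into cubes of side $r_{j+1}$. Its *children* are those meeting neither $\partial Q$ nor the line $x_Q+Re_1$. Let $K_j$ be the union of the cubes of generation $j$. The proportion discarded at each step is at most $Cr_{j+1}/r_j$, so $K=\bigcap K_j$ has positive measure.

The *spur* of $Q$ is the segment from $x_Q$ to $x_Q+r_je_1/2$. Each child $Q'$ of $Q$ is given a polygonal *track*, of length at most $Cr_j$, in three parts:

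1. The spur of $Q'$.
2. A path in the boundaries of the subcubes. It goes to a vertex of $Q'$, then parallel to $e_1$ as far as the hyperplane $(x-x_Q)\cdot e_1=-r_j/4$, and then along edges in that hyperplane to $x_Q-r_je_1/4$.
3. The *approach*, which runs along the axis to $x_Q-5\rho_je_1$.

The first two parts stay at distance at least $r_{j+1}$ from $\partial Q$ and from the spur of $Q$.

A *shuttle* runs back and forth along this track. Its speed is $1/\rho_{j+1}$ on the spur of $Q'$ and $\ell_{j+1}/\rho_{j+1}$ elsewhere. Its period is at most $Cr_j\rho_{j+1}$.

Let $\mathcal T_j$ be the open set of $(t,x)$ such that $x$ is within $2\rho_j$ of a centre of generation $j$, or of the position at time $t$ of a shuttle of that generation. The first cube has no shuttle. The sets $\mathcal T_j$ are pairwise disjoint. Choose smooth $\chi_j$ supported in $\mathcal T_j$, with $0\le\chi_j\le1$, and equal to $1$ on the corresponding tubes of radius $\rho_j$.

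For the first cube, let $\Psi$ be the Newtonian potential of a smooth nonnegative radial function supported in $\rho_{j_0}/2<|x-x_Q|<\rho_{j_0}$. Normalize it to equal $1$ on the inner ball. Put

$$g=u_{j_0}=-\log(1+\Psi),\qquad H_{j_0}=|\xi|^2-\frac{\Delta\Psi}{1+\Psi}.$$

Then $u_{j_0}$ solves (1.1) for $H_{j_0}$. (In this section $u_j,H_j$ no longer denote the approximations of §2.2.)

Let $h_j$ be the convolution of $\sigma\mapsto\sup\{r\sigma-r^p:0\le r\le2\ell_j/\rho_j\}$ with a mollifier supported in $[0,1]$. It is smooth, convex, nondecreasing, zero for $\sigma\le0$, and affine for large $\sigma$. Moreover, with $p'=p/(p-1)$,

$$h_j(\sigma)\le\sigma_+^{p'},\qquad h_j^*(r)\le r+r^p\quad\text{for }0\le r\le2\ell_j/\rho_j. \tag{3.1}$$

Fix a smooth nonincreasing $\beta$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

Given $u_j$ and $H_j$, put $R_{j+1}=j+1+C_*^{-1}\sqrt{1+|Du_j|^2}$. Let $u_{j+1}$ solve, for $t\le1$ and with terminal value $g$,

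$$\partial_tu_{j+1}+\Delta u_{j+1}=H_j(z,Du_{j+1})+\chi_{j+1}\,\beta\Big(\frac{u_j-u_{j+1}}{\delta_{j+1}}\Big)\,h_{j+1}\big(|Du_{j+1}|-R_{j+1}\big).$$

This is a smooth semilinear equation with quadratic growth in the gradient. It has a smooth solution whose derivatives are bounded on bounded time intervals [15, Chapter V]. The last term is nonnegative, and vanishes where $u_j-u_{j+1}\ge\delta_{j+1}$. The maximum principle therefore gives

$$0\le u_j-u_{j+1}\le\delta_{j+1}. \tag{3.2}$$

We now freeze the coefficient, setting

$$a_{j+1}=\chi_{j+1}\,\beta\Big(\frac{u_j-u_{j+1}}{\delta_{j+1}}\Big),\qquad H_{j+1}(z,\xi)=H_j(z,\xi)+a_{j+1}(z)\,h_{j+1}\big(|\xi|-R_{j+1}(z)\big).$$

By Itô's formula, $u_j$ is the value function for $L_j=\sup_\xi\{-\xi\cdot v-H_j\}$. By (3.2), the $u_j$ converge uniformly to a function $u_\infty$.

Since $R_j\ge j$, the sequence $H_j$ is eventually constant on each bounded set of $\xi$. Its limit $H$ is smooth, $H_{\xi\xi}\ge2$, and $|\xi|^2\le H\le C(1+|\xi|^{p'})$ with $C$ depending on $j_0$. Hence $L=\sup_\xi\{-\xi\cdot v-H\}$ has the smoothness, convexity and growth stated in the theorem. Outside $\bigcup\mathcal T_j$ it equals $|v|^2/4$.

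3.3. *The depth of the wells.* Put $\phi_k=e^{-u_k}$ and $\phi_{j_0-1}=1$. For $k\ge j_0$, extend $\phi_k$ by $1+\Psi$ for $t>1$. Then

$$1\le\phi_k\le2e,\qquad 0\le\phi_k-\phi_{k-1}\le C\delta_k.$$

The measure $\mu_k=-(\partial_t+\Delta)\phi_k$ is nonnegative and is carried by $\bigcup_{i\le k}\mathcal T_i$. Furthermore, $\phi_k(z)=1+\int\Gamma(\zeta-z)\,d\mu_k(\zeta)$. From now on, Brownian motion has generator $\Delta$.

LEMMA 3.1. *Given $\varepsilon\in(0,1)$, the following hold if $j_0$ is large.*

(a) *Let $x$ lie in a cube $Q$ of generation $k$, at distance at least $r_{k+1}/2$ from $\partial Q$ and at distance $s\ge3\rho_k$ from its spur. Then*

$$|Du_k(t,x)|\le C\delta_k\rho_k^{n-2}s^{1-n}+1.$$

(b) *Let $z_0=(t_0,x_0)$ with $x_0\in K_{k+1}$. Brownian motion started at $z_0$ meets $\bigcup_{i\le k}\mathcal T_i$ with probability at most $\varepsilon$. Also*

$$\phi_k(z_0)-\phi_{k-1}(z_0)\le C\varepsilon\delta_k,\qquad \phi_k(z)\ge\phi_k(z_0)-C\|z-z_0\|\quad\text{for all }z.$$

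PROOF. Testing the equation with a cutoff shows that a parabolic ball of radius $C\rho_i$ has $\mu_k$-mass at most $C\rho_i^n$. During a time $\rho_i^2$, a single tube of generation $i$ is covered by $C\ell_i$ such balls. So a tube whose axis stays at distance at least $s\ge3\rho_i$ from $x$ contributes at most $C\ell_i\rho_i^{n-2}s^{1-n}$ to

$$I_k(z)=\int\|z-\zeta\|^{-n-1}d\mu_k(\zeta).$$

In (a), consider first the tube around $x_Q$, together with the part of its shuttle's tube that lies along the spur. There the factor $\ell_k$ is absent, because the speed is at most $1/\rho_k$. We also gain a factor $\delta_k$, because $\phi_{k-1}$ is caloric nearby and we may test the equation for $\phi_k-\phi_{k-1}$ instead. This gives the first term in (a).

All remaining axes of generation $i\le k$ are at distance at least $r_{i+1}/2$ from $x$. At most $C((s+r_{i-1})/r_i)^n$ of them come within distance $s$. Summing over dyadic $s\le1$, their total contribution is at most

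$$C\sum_{i\ge j_0}\ell_i\rho_i^{n-2}r_i^{-n}\big(1+r_{i-1}^nr_{i+1}^{1-n}\big)\le C\sum_{i\ge j_0}\ell_ir_i^\eta. \tag{3.3}$$

This is as small as we please. Since $|Du_k|\le|D\phi_k|\le CI_k$, part (a) follows.

In (b), every axis of generation $i\le k$ is at distance at least $r_{i+1}$ from $x_0$. So (3.3) bounds $I_k(z_0)$, and (2.8), with time reversed, gives the last inequality.

A parabolic ball of radius $C\rho_i$ at distance $s$ is hit with probability at most $C(\rho_i/s)^n$. Summing as above bounds the hitting probability by (3.3). Finally, $\phi_k-\phi_{k-1}$ is at most $C\delta_k$ and is caloric off the tubes. It vanishes for $t\ge1$ if $k>j_0$, and at spatial infinity if $k=j_0$. This gives the remaining inequality. $\square$

Put $T_{j_0}=1$ and $T_{j+1}=T_j-r_j$, so that $T_j>1/2$ for all $j$.

LEMMA 3.2. *The constants $\kappa$, $C_*$ and $j_0$ can be chosen so that the following holds, with $c_1=c_1(n)>0$. Let $Q$ be a cube of generation $j$, and let $k\ge j$. Suppose*

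$$x_0\in Q\cap K_{k+1},\quad t_0\le T_{j+1},\quad t_0\le t\le t_0+r_j^2,\quad x\in Q,\quad s=|x-x_Q|\ge\rho_j.$$

*Then*

$$u_k(t_0,x_0)-u_k(t,x)\ge c_1\delta_j(\rho_j/s)^{n-2}-Cr_j. \tag{3.4}$$

PROOF. We show by induction that, for every cube $Q$ of generation $j$,

$$\phi_j-\phi_{j-1}\ge\delta_j/4\quad\text{on }\{t\le T_j,\ |x-x_Q|\le\rho_j/2\}. \tag{3.5}$$

This is true for $j=j_0$.

*First, (3.5) implies (3.4).* Write $z_0=(t_0,x_0)$. By Lemma 3.1(b), the function $f=\phi_k-\phi_k(z_0)+Cr_j$ is nonnegative in $N_{4nr_j}(z_0)$. It satisfies $f_t+\Delta f\le0$. At points of this ball lying in the set in (3.5), the same lemma gives

$$\phi_k\ge\phi_j\ge\phi_{j-1}(z_0)-Cr_j+\delta_j/4\ge\phi_k(z_0)-Cr_j-C\varepsilon\delta_j+\delta_j/4.$$

So $f\ge\delta_j/8$ there, if $\varepsilon$ is small.

Brownian motion from $x$ reaches $B_{\rho_j/2}(x_Q)$ within time $s^2$, before leaving $B_{2s}(x_Q)$, with probability at least $c(\rho_j/s)^{n-2}$. Hence $f(t,x)\ge c\delta_j(\rho_j/s)^{n-2}$. Since $1\le\phi_k\le2e$, (3.4) follows.

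*Next, (3.4) with $k=j$ implies (3.5) for $j+1$.* Let $Q'$ be a child of $Q$, and abbreviate $\rho=\rho_{j+1}$, $\ell=\ell_{j+1}$. Let $t_0\le T_{j+1}$ and $|x_0-x_{Q'}|\le\rho/2$.

Let $\gamma(t)$ wait at $x_{Q'}$ until the shuttle next leaves that point, and then follow it to the end of the track. This takes time at most $Cr_j\rho\le r_j^2$. Starting from $z_0$, use the control

$$v=\dot\gamma-\ell\rho^{-2}(X-\gamma).$$

Stop at the first time $\sigma$ at which one of the following occurs:

1. $|X-\gamma|=\rho$;
2. $u_j-u_{j+1}\ge\delta_{j+1}/2$ at $(t,X_t)$;
3. $\gamma$ reaches the end of the track.

The generator of $X-\gamma$, applied to $\exp(\ell|y|^2/4\rho^2)$, is at most $C\ell/\rho^2$. So the first alternative has probability at most $(e^{\ell/16}+C\ell/\rho)e^{-\ell/4}\le1/4$.

Before $\sigma$ we have $a_{j+1}=1$ and $|v|\le2\ell/\rho$. By (3.1),

$$L_{j+1}\le(R_{j+1}+1)|v|+|v|^p.$$

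Now use Lemma 3.1(a). Before the approach, $|Du_j|$ is bounded. On the approach, $|v|\le2|\dot\gamma|$, so the singular term can be integrated along the axis. With $s=|X_\sigma-x_Q|$, we obtain on every path

$$\int_{t_0}^\sigma L_{j+1}\,dt\le C\ell r_j\big(j+(\ell/\rho)^{p-1}\big)+\frac{C_1}{C_*}\,\delta_j(\rho_j/s)^{n-2},$$

where $C_1=C_1(n)$. Because $(p-1)(n+\eta)<n-2$, the first term is bounded by a positive power of $r_j$, and is therefore $o(\delta_j)$.

Fix

$$C_*=\max\{1,2C_1/c_1\},\qquad \kappa=\min\{1/2,\ 6^{2-n}c_1\}.$$

Then (3.4) gives

$$\int_{t_0}^\sigma L_{j+1}\,dt+u_j(\sigma,X_\sigma)\le u_j(z_0)-\tfrac12c_1\delta_j(\rho_j/s)^{n-2}+o(\delta_j).$$

Replace $u_j(\sigma,X_\sigma)$ on the left by the smaller number $u_{j+1}(\sigma,X_\sigma)$. In the second alternative this saves $\delta_{j+1}/2$. In the third, $s\le6\rho_j$, so the negative term on the right already saves that amount. Taking expectations,

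$$u_{j+1}(z_0)\le u_j(z_0)-\tfrac38\delta_{j+1}+o(\delta_j)\le u_j(z_0)-\delta_{j+1}/4.$$

Since $\phi_j\ge1$, this proves (3.5) for $j+1$. $\square$

3.4. *Identification of the value function.* Since $L\le L_j$, the value function $u$ for $L,g$ satisfies $u\le u_\infty$. We prove the reverse inequality. Take a process of finite cost, and put

$$G_j=H_j(z,Du_j)+Du_j\cdot v+L(z,v).$$

Outside $\bigcup_{i>j}\mathcal T_i$ we have $H=H_j$, and so $G_j\ge0$.

On $\mathcal T_i$ with $i>j$, we have $H_j=|\xi|^2$, $L\ge0$, and $|Du_j|/C_*\le R_i$. The last inequality holds by definition for $i=j+1$, and by Lemma 3.1(a) for $i>j+1$. Testing the supremum that defines $L$ with $\xi=Du_j/C_*$ gives

$$C_*L\ge-Du_j\cdot v-|Du_j|^2.$$

Thus $G_j\ge-C_*L$ on these tubes. By Itô's formula,

$$J\ge u_j(s,y)-C_*\,E\int L\,1_{\bigcup_{i>j}\mathcal T_i}(t,X_t)\,dt.$$

The $\mathcal T_i$ are disjoint, so the last term tends to zero by dominated convergence. Hence $u=u_\infty$.

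Letting $k\to\infty$, we find that (3.4) holds for $u$ whenever $x_0\in K$. Take $t=t_0$ and $s=\rho_j$. Since $\delta_j/r_j\to\infty$, the function $u(t_0,\cdot)$ is not Lipschitz near $x_0$ for any $t_0\le1/2$. By Theorem 2.1(i), this proves (a).

3.5. *An irregular optimal process.* Let $x_0\in K$ be a point of density of $K$, and let $B$ be Brownian motion from $(0,x_0)$. Almost surely, $B$ spends positive time in $K$ before time $1/2$. Let $\zeta$ be the minimum of $1$ and the first entrance time of $(t,B_t)$ into $\bigcup\mathcal T_j$. By Lemma 3.1(b), $P(\zeta=1)\ge1-\varepsilon$.

The process $M_t=e^{-u(t\wedge\zeta,B_{t\wedge\zeta})}$ is a uniform limit of martingales, and is bounded above and away from zero. Write $dM=MZ\cdot dB$. Following Föllmer [12], pass to the equivalent probability $\tilde P=(M_1/M_0)P$. Under $\tilde P$, the process $B$ has velocity $v=2Z$, and

$$\tilde E\int_0^\zeta\tfrac14|v|^2dt=\tilde E\log(M_1/M_0)=u(0,x_0)-\tilde E\,u(\zeta,B_\zeta).$$

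After time $\zeta$, continue with the optimal feedback for $L_j$. The resulting process has cost at most $u(0,x_0)+\sup(u_j-u)$. By the compactness argument of §2.2, a subsequence converges in law to an optimal process.

These processes all coincide on $\{\zeta=1\}$. The law of $(W,\int v\,dt)$ for the limit therefore dominates the law of this pair under $\tilde P$ restricted to that event. So it suffices to prove (b) for $v=2Z$ on $\{\zeta=1\}$, and we may work under $P$.

Define $s_j$ by $(\rho_j/s_j)^{n-2}=r_j^{1/2}$. Fix a closed interval $\mathcal J\subset[0,1/2]$ with rational endpoints. Let $\sigma_1$ be the first time in $\mathcal J$ at which $B\in K$, and let $\sigma_{i+1}$ be the first such time not earlier than $\sigma_i+r_j^2$.

Call the $i$th trial a *success* if, within time $r_j^2$ after $\sigma_i$, the path comes to distance $s_j$ from the centre of a cube of generation $j$ containing $B_{\sigma_i}$. Conditionally on the past, each trial succeeds with probability at least

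$$q_j=c(s_j/r_j)^{n-2}=c\,r_j^{3/2+\eta}.$$

If $B$ spends time at least $a>0$ in $K$ during $\mathcal J$, there are at least $a/r_j^2$ trials. The probability that this happens and no trial succeeds is at most $(1-q_j)^{a/r_j^2}$. These bounds are summable in $j$, because $\eta<1/2$.

By (3.4), a success changes $u(t,B_t)$ by at least $c_1\delta_jr_j^{1/2}-Cr_j$ in time at most $r_j^2$. Consequently, almost surely, $u(t,B_t)$ fails to be Hölder continuous of order $1/3$ near every such $\mathcal J$ during which $B$ spends positive time in $K$.

On the other hand, on $\{\zeta=1\}$ we have

$$-du(t,B_t)=Z\cdot dB-|Z|^2dt.$$

A continuous local martingale is a time change of Brownian motion. So, almost surely on this event, $u(t,B_t)$ is Hölder continuous of order $1/3$ on every interval where $Z$ is essentially bounded.

It follows that $v$ is essentially unbounded near every point in the support of the measure $1_K(B_t)\,dt$ on $(0,1/2)$. That support has positive Lebesgue measure. This proves (b). $\square$

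Corollary 1 and Theorem 3.1 settle the question for every power $p>1$ in every dimension. They do not decide whether $(G_2)$ can be omitted in the plane, or whether $(G_{n-1})$ is sharp in the autonomous case.
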